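# Characterizations of the weighted center of imputations values with partly known weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted center of imputations (CIS) value is characterized by efficiency and a subgame sum-order preservation axiom that specifies the weight of every player. We fix only a set $\Lambda$ of weight vectors, and require order preservation when all of them rank two coalitions alike. We obtain three results on the class of all TU-games over an infinite universe, without assuming linearity, symmetry or continuity. First, when coalitions are compared per capita, the two axioms characterize the weighted CIS values with weights in the closed convex hull of $\Lambda$ if and only if any two distinct vectors of this hull differ at infinitely many players. Second, when only coalitions of equal size are compared and $\Lambda$ has finite dimension $d$, the same condition gives the characterization for each number $n\ge d+2$ of players, with weights that may depend on $n$. Without the condition, it fails for all large $n$. Third, when the players form finitely many infinite classes of equally weighted players, we determine exactly the numbers $n$ for which the equal-size characterization holds.

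**Keywords:** Cooperative game, Weighted CIS value, Subgame order preservation, Unanimity, Axiomatization

**AMS subject classification:** 91A12

## 1 Introduction

In a transferable utility game (TU-game) $(N,v)$, each coalition $S$ of a finite player set $N$ has a worth $v(S)$, and a value prescribes how $v(N)$ is shared. Hou et al. [7] associated with each weight vector $\alpha$, where $\alpha_i\in[0,1]$, the *weighted CIS value*
$$CIS^\alpha_i(N,v)=\alpha_iv(\{i\})+\frac{v^\alpha(N)}{|N|},\qquad\text{where } v^\alpha(S)=v(S)-\sum_{j\in S}\alpha_jv(\{j\}).\tag{1}$$
Zero weights give the equal division value $ED$, and unit weights give the CIS value of Driessen and Funaki [5]. Constant weights give the convex combinations of these two values, studied in [2, 11].

Shan and Kang [10, Theorem 3.4] characterized $CIS^\alpha$ by efficiency and $\alpha$-subgame sum-order preservation, extending results of Navarro [9] and of Lowing, Nakada and Navarro [8]. Their axiom says that the common members of two coalitions of equal size jointly receive at least as much in the one with the larger $v^\alpha$. It therefore presupposes agreement on every weight.

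In this paper we ask what remains when there is no such agreement. Let $\Lambda$ be a set of proposed weight vectors, and impose order preservation only when the vectors in $\Lambda$ are unanimous. Every $CIS^\beta$ with $\beta$ in the closed convex hull $K$ of $\Lambda$ meets this requirement. Must an efficient value that meets it be one of these? The answer depends on whether $\Lambda$ is *tail-determined*, meaning that any two distinct vectors of $K$ differ at infinitely many players.

First, we compare coalitions of all sizes by $v^\alpha(S)/|S|$. For an arbitrary nonempty $\Lambda$, the answer is then positive if and only if $\Lambda$ is tail-determined (Theorem 3.5).

Second, we compare only coalitions of equal size, as in [10], and assume that $\Lambda$ has finite dimension $d$. If $\Lambda$ is tail-determined, the answer is positive on $n$-player games for each $n\ge d+2$, with $\beta$ depending on $n$. Otherwise it is negative for all large $n$ (Theorem 3.6). The theorem of Shan and Kang is the case $d=0$.

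Finally, we suppose that the weights depend only on finitely many types, each shared by infinitely many players. For $n\ge2$, the equal-size characterization then holds exactly from $n=d+1$ or from $n=d+2$ onwards, according to a linear dependence condition on the types (Theorem 3.8).

Unanimity over a set of linear criteria goes back at least to Bewley [1]. Our conclusion resembles Harsanyi's aggregation theorem [6], in which the aggregate criterion is linear by assumption. The idea that monotonicity can replace linearity is due to Young [13]. Casajus and Huettner [4], Casajus [3], and Yokote and Funaki [12] used it to obtain convex combinations of given symmetric rules on a fixed population. Corollary 3.7, which treats constant weights, is a variable-population relative of their results. Our theorems allow player-specific weights, and they also identify when order preservation fails to force linearity.

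Section 2 gives the notation and the axioms, Section 3 contains the characterizations, and Section 4 concludes.

## 2 Preliminaries

Players are drawn from an infinite set $U$. A *game* $(N,v)$ consists of a nonempty finite set $N\subset U$ and a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Its *subgame* on a nonempty $S\subseteq N$ is $(S,v|_S)$. A *value* $\psi$ assigns to every game a vector $\psi(N,v)\in\mathbb R^N$.

Fix a nonempty set $\Lambda\subseteq[0,1]^U$. Its closed convex hull $K$, taken in the product topology, is compact. The *dimension* $d$ of $\Lambda$ is that of its affine hull, and may be infinite. We call $\Lambda$ *tail-determined* if any two distinct vectors of $K$ differ in infinitely many coordinates.

For example, the pair $\{\mathbf 0,\mathbf 1\}$ of constant vectors is tail-determined and has $d=1$. If $U=\mathbb Q\cap[0,1]$, the set of all $\alpha\in[0,1]^U$ with $|\alpha_i-\alpha_j|\le|i-j|$ is tail-determined and has infinite dimension. The whole cube $[0,1]^U$ is not tail-determined.

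We use the following axioms.

**Efficiency, E.** In every game, $\sum_{i\in N}\psi_i(N,v)=v(N)$.

**$\Lambda$-Subgame Sum-Order Preservation, $\Lambda$-SSOP.** Let $S,T$ be coalitions of a game $(N,v)$ with $|S|=|T|$ and $P=S\cap T\ne\emptyset$. If $v^\alpha(S)\ge v^\alpha(T)$ for every $\alpha\in\Lambda$, then
$$\sum_{i\in P}\psi_i(S,v|_S)\ge\sum_{i\in P}\psi_i(T,v|_T).$$

**Per Capita $\Lambda$-Subgame Sum-Order Preservation, $\Lambda$-PSSOP.** The same conclusion holds for coalitions $S,T$ of any sizes with $P=S\cap T\neq\emptyset$, whenever $v^\alpha(S)/|S|\ge v^\alpha(T)/|T|$ for every $\alpha\in\Lambda$.

The axiom of [10] is $\{\alpha\}$-SSOP. Both order axioms become weaker as $\Lambda$ grows, and $\Lambda$-PSSOP implies $\Lambda$-SSOP. The *individual form* of either axiom has the stronger conclusion that $\psi_i(S,v|_S)\ge\psi_i(T,v|_T)$ for each $i\in P$.

We shall regard residual worths as functions of the weights. For $j\in U$, define $a_j:K\to\mathbb R$ by $a_j(\alpha)=\alpha_j$. Let $W$ be the linear span of the constants and all the $a_j$, with the pointwise order and the maximum norm $\|\cdot\|$. For finite $F\subset U$, let $W_F$ be the span of the constants and the $a_j$ with $j\notin F$. Write $\overline W$ for $W$ modulo the constants, and $\bar z$ for the class of $z\in W$. If $d$ is finite, then $W$ consists of all affine functions on $K$, and $\dim\overline W=d$.

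The *residual function* of a game is
$$z_{N,v}=\frac1{|N|}\Bigl(v(N)-\sum_{j\in N}v(\{j\})a_j\Bigr)\in W.$$
An inequality between elements of $W$ holds on $\Lambda$ if and only if it holds on $K$. Hence the unanimity hypothesis in both order axioms reads $z_{S,v|_S}\ge z_{T,v|_T}$. Moreover,
$$CIS^\beta_i(N,v)=\beta_iv(\{i\})+z_{N,v}(\beta)\qquad(\beta\in K).\tag{2}$$
Thus every $CIS^\beta$ with $\beta\in K$ satisfies **E** and the individual forms of both order axioms.

## 3 Axiomatizations

### 3.1 Consequences of Efficiency and Order Preservation

We begin with the form in which tail-determinacy will be used.

**Lemma 3.1.** *If $\Lambda$ is tail-determined, then $W_F$ is dense in $W$ for every finite $F\subset U$.*

*Proof.* Otherwise some $a_i$ lies outside the closure of $W_F$ in $C(K)$. By the Hahn–Banach and Riesz theorems, some signed measure $\mu$ on $K$ annihilates $W_F$ and has $\int a_i\,d\mu\ne0$. Since $1\in W_F$, we may scale $\mu$ so that its positive and negative parts are probability measures. Their barycenters belong to the compact convex set $K$. They agree outside $F$ and differ at $i$, a contradiction. ∎

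Suppose that $\Lambda$ is tail-determined and $d$ is finite. Then $W_F=W$. Call a finite set $R$ of players *spanning* if the $\bar a_j$, $j\in R$, span $\overline W$. Outside any finite set there are spanning sets of every size at least $d$.

The next two propositions apply in both of the following settings.

* **(I)** $\Lambda$ is tail-determined, and $\psi$ satisfies **E** and $\Lambda$-PSSOP. All player sets with at least two members are *admissible*.
* **(II)** $\Lambda$ is tail-determined, $d$ is finite, and $\psi$ satisfies **E** and $\Lambda$-SSOP. An integer $n\ge\max\{2,d+1\}$ is fixed, and the player sets of size $n$ are *admissible*.

A game is admissible if its player set is. The comparison with a coalition of new players in the next proof follows [10, Proposition 3.3].

**Proposition 3.2.** *In either setting there are functions $f_i:\mathbb R\times W\to\mathbb R$, $i\in U$, nondecreasing in the second argument, such that for every admissible game $(N,v)$, every $i\in N$ and every $t\ge0$,*
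$$\psi_i(N,v)=f_i(v(\{i\}),z_{N,v}),\tag{3}$$
$$f_i(v(\{i\}),z_{N,v}+t)\le\psi_i(N,v)+|N|t.\tag{4}$$
*Moreover, for all admissible $N$, $x\in\mathbb R^N$, $z\in W$ and $c\in\mathbb R$,*
$$\Bigl|\sum_{j\in N}f_j(x_j,z)-c\Bigr|\le\Bigl\||N|z+\sum_{j\in N}x_ja_j-c\Bigr\|.\tag{5}$$

*Proof.* *Step 1.* Let $F$ be finite, $i\in F$, $x\in\mathbb R$, $z\in W$ and $\varepsilon>0$. We construct an admissible game $(T,w)$ with
$$T\cap F=\{i\},\qquad w(\{i\})=x,\qquad\|z_{T,w}-z\|\le\varepsilon.$$

In setting (I), choose $z',a'\in W_F$ with $\|z-z'\|+|x|\,\|a_i-a'\|\le\varepsilon$. Choose a nonempty finite $R$ outside $F$ such that $z'$ and $a'$ lie in the span of $1$ and the $a_j$, $j\in R$. In setting (II), take $z'=z$, $a'=a_i$, and a spanning set $R$ of $n-1$ players outside $F$.

Put $T=R\cup\{i\}$ and write $|T|z'+xa'=c-\sum_{j\in R}x_ja_j$. Let $w(\{i\})=x$, $w(\{j\})=x_j$ for $j\in R$, and $w(T)=c$, with all other worths zero. Then $z_{T,w}=z'+x(a'-a_i)/|T|$, as required. In setting (II) we even have $z_{T,w}=z$.

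*Step 2.* Two games that have only player $i$ in common, and give $\{i\}$ the same worth, are subgames of a single game. The order axiom therefore applies to any two such admissible games, with $P=\{i\}$.

Now let $(N,v)$ and $(N',v')$ be any admissible games with $i\in N\cap N'$ and $v(\{i\})=v'(\{i\})$. We claim that
$$z_{N,v}\le z_{N',v'}\quad\Longrightarrow\quad\psi_i(N,v)\le\psi_i(N',v').\tag{6}$$
Suppose first that $z_{N,v}+2\varepsilon\le z_{N',v'}$ for some $\varepsilon>0$. Apply Step 1 with $F=N\cup N'$, $x=v(\{i\})$ and $z=z_{N,v}+\varepsilon$. Then $z_{N,v}\le z_{T,w}\le z_{N',v'}$, so
$$\psi_i(N,v)\le\psi_i(T,w)\le\psi_i(N',v').$$

In particular, raising the worth of the grand coalition of an admissible game by $t>0$ lowers no payoff. By **E**, it raises each payoff by at most $t$. Under the hypothesis of (6), raising $v'(N')$ by $t$ now gives $\psi_i(N,v)\le\psi_i(N',v')+t$. Letting $t\to0$ proves (6).

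*Step 3.* Define
$$f_i(x,z)=\sup\{\psi_i(N,v):(N,v)\text{ admissible},\ i\in N,\ v(\{i\})=x,\ z_{N,v}\le z\}.$$
Taking $v(N)$ very small shows that this set is nonempty. Comparison by (6) with a game whose grand coalition has very large worth shows that it is bounded above. The function $f_i$ is nondecreasing in $z$, and Step 2 gives (3) and (4).

Let $\eta$ be the right-hand side of (5). A game with singleton worths $x_j$ and $v(N)=c+\eta$ satisfies $z\le z_{N,v}$. Hence
$$\sum_{j\in N} f_j(x_j,z)\le\sum_{j\in N}\psi_j(N,v)=c+\eta.$$
Taking $v(N)=c-\eta$ gives the lower bound in the same way. ∎

**Proposition 3.3.** *In either setting, suppose that $f_i(\cdot,z)$ is affine for all $i\in U$ and $z\in W_{\{i\}}$. Then there is $\beta\in K$ such that $\psi=CIS^\beta$ on all admissible games.*

*Proof.* Any two elements of $W_{\{i\}}$ lie below a common constant function. If one affine function on $\mathbb R$ lies below another, their slopes are equal. By monotonicity of $f_i$, there is therefore a number $\beta_i$ with
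$$f_i(x,z)=\beta_ix+f_i(0,z)\qquad(x\in\mathbb R,\ z\in W_{\{i\}}).$$

Let $(N,v)$ be admissible and $\varepsilon>0$. By Lemma 3.1, choose $z\in W_N$ with $z_{N,v}\le z\le z_{N,v}+\varepsilon$. There are a set $R$ outside $N$, with $|R|+1$ an admissible size, and numbers $x_j$ such that $(|R|+1)z+\sum_{j\in R}x_ja_j$ is a constant $c$. For each $i\in N$, inequality (5) on $R\cup\{i\}$ with $x_i=0$ gives
$$f_i(0,z)=c-\sum_{j\in R}f_j(x_j,z).$$
Call this number $h$. It does not depend on $i\in N$. By monotonicity, (3) and (4),
$$0\le\beta_iv(\{i\})+h-\psi_i(N,v)\le|N|\varepsilon\qquad(i\in N).$$
Thus the numbers $\psi_i(N,v)-\beta_iv(\{i\})$ differ from one another by at most $|N|\varepsilon$. Since $\varepsilon$ is arbitrary they are equal, and **E** yields formula (1) with weights $\beta$.

It remains to show that $\beta\in K$. The zero game gives $f_j(0,0)=0$. For admissible $N$, apply (5) with $z=0$ and $c=\min_{\alpha\in K}\sum_{j\in N}x_j\alpha_j$ to obtain
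$$\sum_{j\in N}x_j\beta_j\le\max_{\alpha\in K}\sum_{j\in N}x_j\alpha_j\qquad(x\in\mathbb R^N).$$
By separation, $\beta$ agrees on $N$ with some member of $K$. In setting (I) this gives $\beta\in K$, because $K$ is closed.

In setting (II), fix a spanning set $R$ of size $n-1$. For each $i\notin R$, some member of $K$ agrees with $\beta$ on $R\cup\{i\}$. A member of $K$ is determined by its coordinates in $R$. It is therefore the same member for all $i$, and it equals $\beta$. ∎

The next proposition shows why tail-determinacy is needed.

**Proposition 3.4.** *Suppose that two vectors of $K$ differ exactly on a nonempty finite set $F$, and let $n\ge\max\{2,|F|\}$. Then some value satisfies **E** and the individual form of $\Lambda$-PSSOP, but coincides with no weighted CIS value on the $n$-player games.*

*Proof.* Write the two vectors as $\gamma\pm\delta$, so that $\gamma\in K$ and $\delta$ has support $F$. Choose $\xi\in\mathbb R^F$ such that the numbers $\delta_j\xi_j$ are linearly independent over $\mathbb Q$. For $R\subseteq F$ and integers $m\ge1$, put
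$$\sigma(R,m)=\frac1m\sum_{j\in R}\delta_j\xi_j.$$
The number $\sigma(F,n)$ is nonzero and differs from every other $\sigma(R,m)$. Also $\sigma(R,m)\to0$ as $m\to\infty$. Hence there is $\varepsilon>0$ with $|\sigma(R,m)-\sigma(F,n)|\ge\varepsilon$ whenever $(R,m)\ne(F,n)$.

Call a game $(N,v)$ *marked* if $|N|=n$, $F\subseteq N$, and $v(\{j\})=\xi_j$ for all $j\in F$. Fix $k\in F$. Let $\psi$ equal $CIS^\gamma$, except that in a marked game every other player pays $\varepsilon/(n-1)$ to $k$. This value is efficient.

Let $S,T$ be intersecting coalitions of a game with $z=z_{S,v|_S}-z_{T,v|_T}\ge0$, and let $i\in S\cap T$. If both subgames are marked or neither is, then (2) gives
$$\psi_i(S,v|_S)-\psi_i(T,v|_T)=z(\gamma)\ge0.$$
If exactly one is marked, then $v(\{j\})=\xi_j$ on $F$. From $z(\gamma\pm\delta)\ge0$ we obtain
$$z(\gamma)\ge\bigl|\sigma(S\cap F,|S|)-\sigma(T\cap F,|T|)\bigr|\ge\varepsilon.$$
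The payoff difference is then at least $z(\gamma)-\varepsilon\ge0$.

Finally, $\psi-CIS^\gamma$ is bounded and not identically zero on $n$-player games. A difference of two weighted CIS values is linear in $v$, so it cannot have both properties. ∎

### 3.2 Characterization by Efficiency and Per Capita $\Lambda$-Subgame Sum-Order Preservation

Our first characterization places no restriction on the dimension of $\Lambda$.

**Theorem 3.5.** *For every nonempty $\Lambda\subseteq[0,1]^U$, the following are equivalent.*

*(a) $\Lambda$ is tail-determined.*

*(b) A value $\psi$ satisfies **E** and $\Lambda$-PSSOP if and only if $\psi=CIS^\beta$ for some $\beta\in K$.*

*Proof.* Proposition 3.4 shows that (b) implies (a). Assume (a).

**Existence.** This follows from (2).

**Uniqueness.** One-player games are settled by **E**, and we are in setting (I). Fix $i\in U$ and $z\in W_{\{i\}}$, and put $g_j(x)=f_j(x,z)-f_j(0,z)$ for $j\in U$. By Proposition 3.3, it suffices to prove that $g_i$ is linear.

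Write $z=c-\sum_{j\in R}c_ja_j$ with $i\notin R$ and $|R|\ge2$, allowing zero coefficients. Let $Q$ be a finite set disjoint from $R$. Put $m=|R|+|Q|$ and $x_j=mc_j$ for $j\in R$, so that $mz+\sum_{j\in R}x_ja_j=mc$.

Apply (5) on $R\cup Q$ twice. With zero entries on $Q$ and constant $mc$, its right-hand side vanishes. With arbitrary entries on $Q$ and constant $mc+b$, subtracting the first identity gives
$$\Bigl|\sum_{j\in Q}g_j(x_j)-b\Bigr|\le\Bigl\|\sum_{j\in Q}x_ja_j-b\Bigr\|\qquad(x\in\mathbb R^Q,\ b\in\mathbb R).\tag{7}$$
In particular, $|g_i(x)|\le|x|$.

Let $s_1,s_2\in\mathbb R$ and $\varepsilon>0$. Using Lemma 3.1 twice, choose disjoint finite sets $Q_1,Q_2$ outside $R\cup\{i\}$ and numbers $x_j,b_1,b_2$ such that
$$\Bigl\|s_ka_i+\sum_{j\in Q_k}x_ja_j-b_k\Bigr\|\le\varepsilon\qquad(k=1,2).$$
Put $G_k=\sum_{j\in Q_k}g_j(x_j)-b_k$. Applying (7) to $\{i\}\cup Q_1$, $\{i\}\cup Q_2$ and $\{i\}\cup Q_1\cup Q_2$ gives
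$$|g_i(s_1)+G_1|\le\varepsilon,\qquad|g_i(s_2)+G_2|\le\varepsilon,\qquad|g_i(s_1+s_2)+G_1+G_2|\le2\varepsilon.$$
Hence $|g_i(s_1+s_2)-g_i(s_1)-g_i(s_2)|\le4\varepsilon$ for every $\varepsilon>0$. So $g_i$ is additive. It is also locally bounded, and is therefore linear. ∎

### 3.3 Characterization by Efficiency and $\Lambda$-Subgame Sum-Order Preservation

The preceding proof uses games of unbounded size. Under $\Lambda$-SSOP, games of different sizes are unrelated, so a different argument is required.

**Theorem 3.6.** *Let $\Lambda$ have finite dimension $d$.*

*(a) Suppose that $\Lambda$ is tail-determined and $n\ge d+2$. Then the restrictions to $n$-player games of the values satisfying **E** and $\Lambda$-SSOP are exactly those of the values $CIS^\beta$, $\beta\in K$.*

*(b) If $\Lambda$ is not tail-determined, this conclusion fails for all sufficiently large $n$.*

*Proof.* Part (b) follows from Proposition 3.4. We prove (a).

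**Existence.** This follows from (2).

**Uniqueness.** We are in setting (II). Fix $z\in W$ and write $f_i(x)$ for $f_i(x,z)$. By Proposition 3.3, it suffices to show that every $f_i$ is affine.

*Step 1.* Given $i$ and $x$, take a spanning set $R$ of $n-1$ players with $i\notin R$. Choose $x_j$, $j\in R$, such that $nz+xa_i+\sum_{j\in R}x_ja_j$ is a constant. Apply (5) with this constant, first with $x_i=x$ and then with $x_i=x'$. We obtain
$$|f_i(x)-f_i(x')|\le|x-x'|.\tag{8}$$
This step is valid throughout setting (II).

*Step 2.* Call player $i$ *covered* if there is a finite set $C$ of players, with $i\notin C$, such that

* the vectors $\bar a_j$, $j\in C$, span a space of dimension $|C|-1$ that contains $\bar a_i$;
* $\sum_{j\in C}r_j\bar a_j=0$ for some coefficients $r_j$ that are all nonzero.

We claim that all but finitely many players are covered. Suppose not. Take a subspace $V\subseteq\overline W$ of least dimension $m$ that contains $\bar a_j$ for infinitely many uncovered players $j$. Let $J$ be the set of these players.

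Each proper subspace of $V$ contains $\bar a_j$ for only finitely many $j\in J$. We can therefore choose $m+1$ players of $J$, one at a time, so that any $m$ of their vectors are linearly independent. (If $m=0$, choose any one player of $J$.) These vectors span $V$, and a nontrivial linear relation among them has no zero coefficient. Every other player of $J$ is then covered, a contradiction.

*Step 3.* Let $i$ be covered by $C$. Adding $d-|C|+1$ suitable players other than $i$ turns $C$ into a spanning set of size $d+1$. Since $n-1\ge d+1$, there is a spanning set $R\supseteq C$ of size $n-1$ with $i\notin R$. Choose $x^0\in\mathbb R^R$ and $p\in\mathbb R^C$ with
$$n\bar z+\sum_{j\in R}x^0_j\bar a_j=0,\qquad\bar a_i+\sum_{j\in C}p_j\bar a_j=0.$$

For $x,u\in\mathbb R$, put $x_j=x_j^0+xp_j+ur_j$ on $C$ and $x_j=x_j^0$ on $R\setminus C$. Then $nz+xa_i+\sum_{j\in R}x_ja_j$ is constant on $K$, and its value is affine in $(x,u)$. By (5), there are constants $k_0,k_1,k_2$ such that
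$$f_i(x)+\sum_{j\in C}f_j(x_j^0+xp_j+ur_j)=k_0+k_1x+k_2u\qquad(x,u\in\mathbb R).\tag{9}$$

Fix $x,s\in\mathbb R$, and put $D_j(t)=f_j(t+sp_j)-f_j(t)$. By (8), each $D_j$ is bounded and continuous. From (9), for every $u$,
$$f_i(x+s)-f_i(x)-f_i(s)+f_i(0)=\sum_{j\in C}\bigl[D_j(x_j^0+ur_j)-D_j(x_j^0+xp_j+ur_j)\bigr].$$
Average this identity over $u\in[0,M]$. Since $r_j\ne0$, each bracket is the difference between a bounded function of $u$ and a fixed translate of it. Its average therefore tends to zero as $M\to\infty$. Thus $f_i-f_i(0)$ is additive, and by (8) the function $f_i$ is affine.

*Step 4.* Let $i$ be any player. By Step 2, there is a spanning set $R$ of $n-1$ covered players with $i\notin R$. Choose affine functions $x_j(x)$ such that $nz+xa_i+\sum_{j\in R}x_j(x)a_j$ is constant on $K$ for every $x$. This constant $c(x)$ is affine in $x$, and (5) gives
$$f_i(x)=c(x)-\sum_{j\in R}f_j(x_j(x)).$$
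By Step 3, $f_i$ is affine. ∎

For $\Lambda=\{\mathbf 0,\mathbf 1\}$, the axiom $\Lambda$-SSOP applies only when $S$ is at least as good as $T$ both in worth and in surplus $v(S)-\sum_{j\in S}v(\{j\})$. It is thus a common weakening of the order axioms used for $ED$ and for $CIS$ in [8, 9, 10]. Theorems 3.5 and 3.6 give the following.

**Corollary 3.7.** *A value satisfies **E** and $\{\mathbf 0,\mathbf 1\}$-PSSOP if and only if it equals $\lambda\,CIS+(1-\lambda)ED$ for some $\lambda\in[0,1]$. A value satisfying **E** and $\{\mathbf 0,\mathbf 1\}$-SSOP has this form on $n$-player games for each $n\ge3$, with $\lambda$ depending only on $n$.*

### 3.4 Characterization with Finitely Many Types

We say that $\Lambda$ has *finitely many types* if $U$ can be partitioned into finitely many infinite sets, on each of which every $\alpha\in\Lambda$ is constant. Such a set $\Lambda$ is tail-determined and has finite dimension.

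The nonzero vectors $\bar a_j$ then span finitely many distinct lines $\mathbb R\bar a_j$ in $\overline W$. Call one of these lines *free* if it is not contained in the span of the others.

**Theorem 3.8.** *Let $\Lambda$ have finitely many types and dimension $d$, and let $n\ge2$. The following are equivalent.*

*(a) Every value satisfying **E** and $\Lambda$-SSOP coincides on the $n$-player games with $CIS^\beta$ for some $\beta\in K$.*

*(b) Either $n\ge d+2$, or $n=d+1$ and no line is free.*

*Proof.* **Sufficiency of (b).** By Theorem 3.6, we may assume that $n=d+1$ and that no line is free. We are in setting (II), where every pair $(x,z)$ is realized by an admissible game (Step 1 of Proposition 3.2). Monotonicity, (3) and (4) therefore give
$$|f_i(x,z)-f_i(x,z')|\le n\|z-z'\|.\tag{10}$$
By Proposition 3.3, it suffices to show that each $f_i(\cdot,z)$ is affine.

Suppose first that $a_i$ is constant. Choose a spanning set $R$ of size $n-1$ with $i\notin R$, and numbers $x_j$ that make $nz+\sum_{j\in R}x_ja_j$ constant. Then (5) shows that $f_i(x,z)-a_ix$ does not depend on $x$.

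Now let $\bar a_i\ne0$, and let $i'\neq i$ have the same type as $i$. Take a set $B$ of $d-1$ players whose vectors, together with $\bar a_i$, form a basis of $\overline W$. Write
$$-n\bar z=\ell_B(z)\bar a_i+\sum_{j\in B}x_j\bar a_j.$$
By (5) on $B\cup\{i,i'\}$,
$$f_i(x,z)+f_{i'}(\ell_B(z)-x,z)\quad\text{does not depend on }x.\tag{11}$$

Since $\mathbb R\bar a_i$ is not free, some $\bar a_k$ lies neither on this line nor in the span of the vectors of $B$. Its expansion in the basis has a nonzero coefficient at $i$ and at some $j\in B$. Thus $B'=(B\setminus\{j\})\cup\{k\}$ is another possible choice of $B$, and $\ell_{B'}(a_k)=0\ne\ell_B(a_k)$. So $\rho=\ell_{B'}-\ell_B$ is a nonzero linear functional on $W$. Comparing (11) for $B$ and $B'$ shows that
$$f_i(x+\rho(z),z)-f_i(x,z)\quad\text{does not depend on }x.$$

If $\rho(z)\ne0$, it follows that $f_i(x,z)=b(z)x+G(x,z)$, where $G(\cdot,z)$ has period $\rho(z)$. By (8), $G(\cdot,z)$ is bounded. By (10), the slope $b(z)$ is then the same for all such $z$, and so $G$ also satisfies (10).

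Fix such a $z$ and $s\in\mathbb R$. For large integers $m$, put $z_m=\bigl(1+\frac{s}{m\rho(z)}\bigr)z$. Then $m\rho(z_m)=m\rho(z)+s\neq0$, and periodicity gives
$$G(x,z_m)=G(x+s+m\rho(z),z_m),\qquad G(x+s,z)=G(x+s+m\rho(z),z).$$
Hence $|G(x,z)-G(x+s,z)|\le2n\|z-z_m\|$, which tends to zero. So $f_i(\cdot,z)$ is affine whenever $\rho(z)\ne0$. These $z$ are dense in $W$, and (10) extends the conclusion to all $z$.

**Necessity of (b).** Suppose that (b) fails, so that $d\ge1$. Choose $\gamma$ in the relative interior of $K$, and define a norm on $\overline W$ by
$$|\bar z|=\max\{|z(\alpha)-z(\gamma)|:\alpha\in K,\ 2\gamma-\alpha\in K\}.$$
If $z\ge0$ on $K$, then $z(\gamma)\ge|\bar z|$. For an $n$-player game $(N,v)$, put
$$u_j=v(\{j\})\bar a_j,\qquad y=\sum_{j\in N}u_j=-n\bar z_{N,v}.$$

We shall construct a bounded function $e:\overline W\times\overline W\to\mathbb R$ such that

1. the functions $e(u,\cdot)$ have a common Lipschitz constant $\kappa>0$;
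2. $\sum_{j\in N}e(u_j,y)=0$ in every $n$-player game;
3. $e(u_i,y)\ne0$ for some player $i$ in some $n$-player game.

Given such a function, let $\psi_i=CIS^\gamma_i+e(u_i,y)/(n\kappa)$ on $n$-player games, and $\psi=CIS^\gamma$ on all other games. This value is efficient by property 2. If $|S|=|T|=n$, $i\in S\cap T$ and $z=z_{S,v|_S}-z_{T,v|_T}\ge0$, then property 1 gives
$$\psi_i(S,v|_S)-\psi_i(T,v|_T)\ge z(\gamma)-|\bar z|\ge0.$$
Thus $\psi$ satisfies the individual form of $\Lambda$-SSOP. On $n$-player games, $\psi-CIS^\gamma$ is bounded and not identically zero. So (a) fails, as in Proposition 3.4.

In both cases below, $D$ is a closed ball of positive radius about a point $y_0\in\overline W$, and $\varphi(y)$ is the distance from $y$ to the complement of $D$.

*Case 1: $2\le n\le d$.* Choose a set $N_0$ of $n$ players with linearly independent vectors. Only finitely many subspaces are spanned by fewer than $n$ of the vectors $\bar a_j$, $j\in U$. Take $y_0$ in the span of the vectors of $N_0$ and outside all these subspaces, and take $D$ disjoint from them.

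If an $n$-player game has $y\in D$, then its vectors $\bar a_j$ are linearly independent. There are only finitely many such systems of vectors, so some constant $M$ bounds all the $|u_j|$ in all these games.

Choose a game on $N_0$ with $y=y_0$, and a player $i\in N_0$. All the $u_j$ of this game are nonzero, so $u_i$ and $y_0$ are linearly independent. Take an alternating bilinear form $\omega$ on $\overline W$ with $\omega(u_i,y_0)\ne0$, and set
$$e(u,y)=\begin{cases}\varphi(y)\,\omega(u,y)&\text{if }|u|\le M,\\0&\text{otherwise.}\end{cases}$$
This function is bounded and has properties 1 and 3. Property 2 is trivial for $y\notin D$. For $y\in D$, the sum equals $\varphi(y)\omega(y,y)=0$.

*Case 2: $n=d+1$ and a line $L$ is free.* Let $H$ be the span of the other lines. Then $\overline W=L\oplus H$, and each $\bar a_j$ lies in $L$ or in $H$. Let $\ell$ be a linear functional with kernel $H$. Take $D$ disjoint from all proper subspaces of $\overline W$ spanned by vectors $\bar a_j$, including $H$. Put $\theta(t)=\sin2\pi t$ for $t\in[0,1]$ and $\theta(t)=0$ otherwise, and set
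$$e(u,y)=\begin{cases}\varphi(y)\,\theta\bigl(\ell(u)/\ell(y)\bigr)&\text{if }y\in D,\\0&\text{otherwise.}\end{cases}$$
This function is bounded, and $e(u,\cdot)$ vanishes unless $|\ell(u)|\le\max_D|\ell|$. Since $1/\ell$ is Lipschitz on $D$ and $\varphi$ vanishes on the boundary of $D$, property 1 follows.

If an $n$-player game has $y\in D$, then its vectors $u_j$ span $\overline W$. At least $d-1$ of them lie in $H$, so at most two of the numbers $\ell(u_j)/\ell(y)$ are nonzero. These numbers sum to $1$. Since $\theta(0)=0$ and $\theta(t)+\theta(1-t)=0$, property 2 holds.

For property 3, use $d-1$ players whose vectors form a basis of $H$ to represent the $H$-component of $y_0$. Split its $L$-component between two players whose vectors span $L$, in the proportions $1/4$ and $3/4$. The first of them has $e(u_i,y_0)=\varphi(y_0)>0$. ∎

**Remark 3.9.** Both thresholds occur for $d=2$. If there are two types whose weights range independently over $[0,1]$, both lines are free, and for $n\ge2$ the characterization holds exactly when $n\ge4$. If there is also a third type whose weight is always the average of the other two, no line is free, and it holds exactly when $n\ge3$. For $\Lambda=\{\mathbf 0,\mathbf 1\}$ the only line is free, so the bound $n\ge3$ in Corollary 3.7 is sharp.

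## 4 Concluding remarks

The order-preservation characterization of the weighted CIS value does not require the weights to be known. When the proposed set $\Lambda$ is tail-determined, an efficient value that respects unanimous per capita comparisons must adopt a single weight vector from $K$. For tail-determined sets of finite dimension $d$, comparisons between coalitions of equal size have the same effect on $n$-player games for each $n\ge d+2$. All our counterexamples satisfy the individual forms of the axioms. Theorems 3.5, 3.6 and 3.8 therefore remain true with these forms in place of the sum forms.

We have not determined when $\Lambda$-SSOP suffices for tail-determined sets of infinite dimension, or for $n\le d+1$ outside the setting of Theorem 3.8. The proofs also use arbitrarily large singleton worths of both signs, so the corresponding problem for games with nonnegative worths remains open.

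## References

[1] Bewley, T.F., 2002. Knightian decision theory. Part I. *Decisions in Economics and Finance* 25, 79–110.

[2] van den Brink, R., Chun, Y., Funaki, Y., Park, B., 2016. Consistency, population solidarity, and egalitarian solutions for TU-games. *Theory and Decision* 81, 427–447.

[3] Casajus, A., 2015. Monotonic redistribution of performance-based allocations: A case for proportional taxation. *Theoretical Economics* 10, 887–892.

[4] Casajus, A., Huettner, F., 2014. Weakly monotonic solutions for cooperative games. *Journal of Economic Theory* 154, 162–172.

[5] Driessen, T., Funaki, Y., 1991. Coincidence of and collinearity between game theoretic solutions. *OR Spectrum* 13, 15–30.

[6] Harsanyi, J.C., 1955. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. *Journal of Political Economy* 63, 309–321.

[7] Hou, D., Han, W., Xu, G., Feng, Y., 2024. A generalization of the CIS value for cooperative cost games. *4OR* 22, 17–30.

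[8] Lowing, D., Nakada, S., Navarro, F., 2025. Sub-game order preservation and values for TU-games. Preprint hal-05153554.

[9] Navarro, F., 2025. Cooperative games with types, outside options, and the egalitarian value. *Mathematical Social Sciences* 134, 42–49.

[10] Shan, E., Kang, L., 2026. Three characterizations of the weighted center of imputations value. arXiv:2606.05582.

[11] Xu, G., Dai, H., Shi, H., 2015. Axiomatizations and a noncooperative interpretation of the $\alpha$-CIS value. *Asia-Pacific Journal of Operational Research* 32, 1550031.

[12] Yokote, K., Funaki, Y., 2017. Monotonicity implies linearity: characterizations of convex combinations of solutions to cooperative games. *Social Choice and Welfare* 49, 171–203.

[13] Young, H.P., 1985. Monotonic solutions of cooperative games. *International Journal of Game Theory* 14, 65–72.
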